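# Shape Dimension from Voronoi Heights: The Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Giesen, Goswami and Zhao detect the dimension $k$ of a closed manifold in $\mathbb R^d$ from the heights of the Voronoi cells of an $(\varepsilon,\delta)$-sample, where $\delta\ge\varepsilon/2$. Their guarantee requires $\varepsilon\sqrt{d-k}$ to be small. We determine how far it can be improved. For samples of at most $n$ points, put

$$\Phi^2=\sum_{j=1}^{\min(d-k,\,n)}\left(1-(j/n)^{2/j}\right).$$

For fixed $k$ and $\varepsilon\to0$, the worst-case threshold is $\varepsilon\Phi=1$. Below it, their algorithm is correct with a suitable parameter. Above it, we construct a sampled union of spheres with a point at which no parameter works. Hence the smallest counterexample has $\exp((1+o(1))/\varepsilon)$ points, even when the ambient dimension is unrestricted. The smallest codimension of a counterexample is $(1+o(1))/\varepsilon^2$. For unions of curves, their shape approximation algorithm has the lower threshold $\varepsilon\Phi=\cos(\pi/8)$.

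## 1 Introduction.

Data with few degrees of freedom are often recorded in many coordinates. The number of degrees of freedom must be found before the underlying shape can be reconstructed. It therefore matters whether a method for finding it remains correct as the number of coordinates grows.

Dey, Giesen, Goswami and Zhao [10] gave such a method by iterating the poles of Amenta and Bern [1]. Their algorithm DIMENSION finds the farthest point of a Voronoi cell, slices the cell orthogonally to that direction, and repeats. It reads the dimension from a gap in the resulting distances, called heights. Their algorithm COCONESHAPE then uses the $k$-dimensional slice as a tangent space, extending the cocone method of [2]. The analysis allows an angular error of order $\varepsilon$ in each of the first $d-k$ slices. It gives no information once $\varepsilon\sqrt{d-k}$ exceeds $\pi/8$.

Later work turned to other tools. Giesen and Wagner [12] treated high codimension with an adaptive neighborhood graph. Other methods use principal components [8], slivers [7] or local homology [9]. Bjerkevik [4] proved limits for reconstruction from $\varepsilon$-samples, but these concern large $\varepsilon$. We know of no earlier result that decides whether the errors of the successive slices really accumulate.

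We show that they do, at a rate that depends on the sample size as well as the codimension. In all dimensions, the sine of the error in the tangent space is at most about $\varepsilon\Phi$ (Theorem 3.1). For fixed $k$ this is asymptotically attained, provided $\varepsilon$ is small, $\Phi$ is large, and $n$ exceeds a suitable power of $1/\varepsilon$ (Theorem 4.1). For small $\varepsilon$ we draw three conclusions.

- DIMENSION has its threshold at $\varepsilon\Phi=1$ for fixed $k$. In particular, it is correct in every ambient dimension if $\varepsilon\ln n$ is at most a constant less than one.
- Above this threshold, a point on a curve and a point on a surface can have exactly the same heights. No other rule for reading the heights can repair the method.
- On curves, COCONESHAPE loses its approximation guarantee at $\varepsilon\Phi=\cos(\pi/8)$, even when it is given the true dimension.

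These examples produce an error at one prescribed point. We also show that, for $d$ at least a constant times $\varepsilon^{-2}\ln(1/\varepsilon)$, DIMENSION with any parameter $\rho\le1/5$ can assign dimension $d$ to nearly all sample points of a union of circles. All our examples are disconnected, as the model of [10] allows. They limit methods based on heights and do not apply to the other methods cited above.

Two observations drive the proofs. First, a pole of height $H$ contributes an error of only about $\varepsilon/H$, and a cell with few facets has large heights. Second, if the heights of a polytope are small enough, a slab of width $\varepsilon$ contains all its poles. We can then run a manifold across that slab without changing any of them.

## 2 Samples and Voronoi heights.

Throughout, $M\subset\mathbb R^d$ is a finite disjoint union of smooth compact manifolds of positive dimension without boundary. We write $B$ for the closed unit ball at the origin. The *radius* of a set is the supremum of the norms of its points.

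### 2.1 Sampling conditions.

The medial axis of $M$ is the closure of the set of points with more than one nearest point in $M$. The local feature size $f(x)$ is the distance from $x\in M$ to the medial axis.

We use two standard facts. The function $f$ is positive and 1-Lipschitz. For a unit normal $\nu$ at $x$, the open ball of radius $f(x)$ centered at $x+f(x)\nu$ misses $M$. The second fact implies that a unit speed geodesic $\xi$ satisfies $\|\xi''\|\le1/f(\xi)$.

**DEFINITION 2.1.** A finite set $P\subset M$ is an *$\varepsilon$-sample* if every $x\in M$ is within $\varepsilon f(x)$ of $P$. It is an *$(\varepsilon,\delta)$-sample* if it is also *$\delta$-sparse*, meaning that $\|p-q\|\ge\delta f(p)$ for distinct $p,q\in P$. As in [10], we require $\varepsilon/2\le\delta<\varepsilon<1$.

Fix $p\in P$ on a component of dimension $k$. In Sections 2–6 we normalize so that $p=0$ and $f(p)=1$. Let $T$ and $N$ be the tangent and normal spaces at $p$, and let $V$ be the Voronoi cell of $p$. The empty tangent balls show that $B\cap N\subset V$.

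### 2.2 Poles and heights.

**DEFINITION 2.2.** A *flag* of $V$ is built as follows. Put $L_d=\mathbb R^d$, and consider $i=d,\dots,1$ in turn. The *height* $H_i$ is the radius of $V\cap L_i$. If it is finite, choose a unit vector $e_i$ with $H_ie_i\in V\cap L_i$, and call $H_ie_i$ the *pole*. Otherwise choose a unit vector $e_i$ whose ray lies in $V\cap L_i$. Put $L_{i-1}=L_i\cap e_i^\perp$.

The sets $V\cap L_i$ are the Voronoi subpolytopes of [10], where one particular ray is chosen in the unbounded case. The results of Sections 3–6 hold for every flag.

We have $H_1\le\dots\le H_d$. Given $0<\rho\le1$, DIMENSION returns the largest $i$ with $H_1/H_i\ge\rho$.

**DEFINITION 2.3.** The *tilt* $\theta$ is the largest principal angle between $L_k$ and $T$.

Thus every vector of $L_k$ makes an angle at most $\theta$ with $T$, and

$$\sin^2\theta=\max_{u\in T,\ \|u\|=1}\ \sum_{i>k}\langle u,e_i\rangle^2 .$$

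### 2.3 Effective codimension.

Let $n\ge\max(|P|,6)$ be an integer, and put $\ell=\ln n$.

**DEFINITION 2.4.** Put $\varphi_j=1-(j/n)^{2/j}$ for $1\le j\le n$, and $\varphi_j=0$ for $j>n$. Let $\Phi(c,n)^2=\sum_{j\le c}\varphi_j$. We write $\Phi=\Phi(d-k,n)$ and call $\Phi^2$ the *effective codimension*.

Note that $\varphi_j\le\min\{1,\,2\ln(n/j)/j\}$. We will often use the concavity bound

$$1-\exp(-ax)\ge a\,(1-\exp(-x))\qquad(0\le a\le1,\ x\ge0).\tag{1}$$

**LEMMA 2.1.** *We have $\Phi(c,n)\le\min\{\sqrt c,\ell\}$. Moreover, as $n\to\infty$:*

*(a) if $c=o(\ell)$, then $\Phi(c,n)^2=(1-o(1))c$;*

*(b) if $(\ln c)/\ell\to1-\gamma$ with $0\le\gamma<1$, then $\Phi(c,n)^2=(1-\gamma^2+o(1))\ell^2$.*

*Proof.* The bound $\sqrt c$ is immediate. The function $2\ln(n/x)/x$ decreases on $[1,n]$ and has antiderivative $-\ln^2(n/x)$. Hence $\Phi(c,n)^2\le2+\ln^2(n/2)$, which is at most $\ell^2$ for $n\ge6$.

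In case (a), $\varphi_j\to1$ uniformly for $j\le c$. In case (b), the terms with $j\le\ell^2$ contribute $O(\ell\ln\ell)$. For $\ell^2<j\le n$ we have $\varphi_j=(1+o(1))\,2\ln(n/j)/j$ uniformly, and comparison with the integral gives the claim. ∎

## 3 Tilt guarantees.

We first bound the tilt in terms of the heights. We then bound the heights in terms of $n$. In this section $P$ need only be an $\varepsilon$-sample. In the lemmas we assume $\varepsilon\le1/20$ and put $\varepsilon'=\varepsilon+2\varepsilon^2$.

The first lemma is a version of the tangential bounds in [2, 10].

**LEMMA 3.1.** *$V\cap T\subset\varepsilon'B$.*

*Proof.* Let $u\in T$ be a unit vector, and let $\xi$ be the geodesic leaving $p$ with velocity $u$. Put $t=\varepsilon'\le1.1\varepsilon$. On $\xi([0,t])$ we have $1-t\le f\le1+t$. So $\|\xi(t)-tu\|\le t^2/(2(1-t))\le0.65\varepsilon^2$.

Some sample point lies within $\varepsilon(1+t)\le\varepsilon+1.1\varepsilon^2$ of $\xi(t)$. Its distance from $tu$ is less than $t$, so $tu\notin V$. The claim follows by convexity. ∎

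The next lemma shows that, for a fixed tangent direction, curvature enters through a single normal vector. This is why it does not accumulate over the slices.

**LEMMA 3.2.** *For each unit vector $u\in T$ there is $a\in N$ with $\|a\|\le\varepsilon'$ such that $\langle x,u+a\rangle\le\varepsilon'$ for all $x\in V$.*

*Proof.* By Lemma 3.1, the functional $\langle\cdot,u\rangle/\varepsilon'$ on $T$ is dominated by the gauge of $V$. By the Hahn–Banach theorem it has a dominated extension to $\mathbb R^d$. This extension has the form $\langle\cdot,u+a\rangle/\varepsilon'$ with $a\in N$. Evaluating it on $B\cap N\subset V$ gives $\|a\|\le\varepsilon'$. ∎

In particular, if $\pi_T$ is the orthogonal projection onto $T$, then

$$\|\pi_Tx\|\le\varepsilon'(1+\|x\|)\qquad\text{for all }x\in V.\tag{2}$$

**LEMMA 3.3.** *Let $S^2=\sum_{i>k}H_i^{-2}$. Then $\sin\theta\le\varepsilon'(S+\sqrt2)$.*

*Proof.* Let $u\in T$ be a unit vector. Let $a$ and $a'$ be the vectors given by Lemma 3.2 for $u$ and $-u$. Apply both inequalities at the $i$-th pole, or along the ray if $H_i=\infty$. This gives

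$$|\langle e_i,u\rangle|\le\frac{\varepsilon'}{H_i}+\left(\langle e_i,a\rangle^2+\langle e_i,a'\rangle^2\right)^{1/2}.$$

Now take the Euclidean norm over $i>k$. Since the $e_i$ are orthonormal, the last term contributes at most $(\|a\|^2+\|a'\|^2)^{1/2}\le\sqrt2\,\varepsilon'$. ∎

A polyhedron with few facets cannot be close to a ball. The correct order of its radius is due to Bárány and Füredi [3], Carl and Pajor [6] and Gluskin [13]. We need the leading constant, so we include the usual cap argument and Gluskin's Gaussian argument.

**LEMMA 3.4.** *Let $Q\subset\mathbb R^j$ be an intersection of fewer than $n$ halfspaces. Suppose $Q$ contains the unit ball, and let $R$ be its radius.*

*(a) If $j\ge2$, then $R^{-2}\le1-n^{-2/(j-1)}$.*

*(b) If $\lambda=2\ln(n/j)>81$, then $R^2\ge(1-3\lambda^{-1/4})\,j/\lambda$.*

*(c) If $j\ge n$, then $R=\infty$.*

*Proof.* (a) Assume $R<\infty$. The bounding hyperplanes cut off closed caps that cover the sphere of radius $R$. Each cap has angular radius at most $\psi=\arccos(1/R)$, and hence relative area at most $\sin^{j-1}\psi$. So $1\le n(1-R^{-2})^{(j-1)/2}$.

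(b) Write the constraints as $\langle x,w_i\rangle\le1$ with $\|w_i\|\le1$. For a standard Gaussian vector $g$,

$$\Pr\left[|\langle g,w_i\rangle|>\sqrt\lambda\right]\le\frac{\exp(-\lambda/2)}{\sqrt\lambda}=\frac{j}{n\sqrt\lambda}.$$

Šidák's inequality [16] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore

$$\Pr\left[g/\sqrt\lambda\in Q\right]\ge\left(1-\frac j{n\sqrt\lambda}\right)^n\ge\exp(-2j/\sqrt\lambda).$$

On the other hand, $\Pr[\|g\|^2\le(1-s)j]\le\exp(-js^2/4)$ by [15, Lemma 1]. For $s=3\lambda^{-1/4}$ this is smaller than the previous bound. So $Q$ contains a point of squared norm greater than $(1-s)j/\lambda$.

(c) A bounded polyhedron with interior in $\mathbb R^j$ has at least $j+1$ facets. ∎

**LEMMA 3.5.** *For each $\eta>0$ there is $C=C(\eta)$ such that $S\le(1+\eta)\Phi+C$.*

*Proof.* Put $y_j=H_{k+j}^{-2}$ for $1\le j\le d-k$. The space $L_{k+j}\cap N$ contains a subspace of dimension $j$. The section of $V$ by that subspace satisfies the hypotheses of Lemma 3.4 and has radius at most $H_{k+j}$.

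The $y_j$ are therefore at most one and vanish for $j\ge n$. They are also nonincreasing. In particular $S^2\le n$, which settles the case of bounded $n$.

Now let $n\to\infty$ and put $n_1=\lfloor n/\ell\rfloor$. The following estimates are uniform in $d$ and $k$.

- For $2\le j\le\ell^2$, Lemma 3.4(a) and (1) give $y_j\le\frac{\ell}{\ln(n/(j-1))}\,\varphi_{j-1}=(1+o(1))\varphi_{j-1}$.
- For $\ell^2<j\le n_1$, we have $\lambda\ge2\ln\ell$ and $\lambda/j\le2/\ell$. Lemma 3.4(b) gives $y_j\le(1+o(1))\lambda/j=(1+o(1))\varphi_j$.
- Terms with $j>n_1$ occur only if $d-k>n_1$. Their sum is at most $ny_{n_1}=O(\ell\ln\ell)$, which is then $o(\Phi^2)$ by Lemma 2.1(b).

Summing gives $S^2\le1+(1+o(1))\Phi^2$. ∎

Lemmas 3.3 and 3.5 give the following theorem when $\varepsilon$ is small in terms of $\eta$. For all other $\varepsilon$ it holds trivially after increasing $C$.

**THEOREM 3.1.** *For each $\eta>0$ there is $C$, depending only on $\eta$, with the following property. At any point of dimension $k$ in an $\varepsilon$-sample of at most $n$ points in $\mathbb R^d$, every flag satisfies*

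$$\sin\theta\le(1+\eta)\,\varepsilon\,\Phi(d-k,n)+C\varepsilon .$$

## 4 Extremal samples.

We first construct a polytope whose heights are nearly as small as Lemma 3.4 allows. Only afterwards do we choose the tangent space. Fix $k\ge1$ and $0<\gamma<1/10$, and let $n$ be large in terms of both.

### 4.1 Polytopes with small heights.

Böröczky and Wintsche [5] proved that, for any acute angle $\psi$, the unit sphere of $\mathbb R^r$ has a covering of density $O(r\log r)$ by caps of angular radius $\psi$. Such a cap has relative area at least $\sin^{r-1}\psi/(2r)$. So $C_1r^3\sin^{-r}\psi$ caps suffice, with $C_1$ an absolute constant. We combine this with the familiar device of taking products of polytopes, as in [11].

**LEMMA 4.1.** *For $3\le j\le n^{1-\gamma}$ there is a polytope $Q_j\subset\mathbb R^j$ that contains the unit ball, has at most $\ell^7n^{1-\gamma^2}$ facets, and has radius $R_j$ with $R_j^{-2}\ge(1-2\gamma)\varphi_j$.*

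*Proof.* Put $t=(1-\gamma)\ln(n/j)$. In dimension $r$, choose $\psi$ with $\sin^r\psi=\exp(-t)$, and take the tangent hyperplanes at the centers of the covering caps. They bound a polytope with at most $C_1r^3\exp(t)$ facets. Its squared radius is at most

$$\frac1{\cos^2\psi}=\frac1{1-\exp(-2t/r)}\le\frac r{2t}+1 .$$

If $j\le2\ell^2$, take $r=j$. Then (1) gives $R_j^{-2}\ge(1-\gamma)\varphi_j$.

Otherwise write $j$ as a sum of integers in $[\ell^2,3\ell^2]$, and take the product of the corresponding polytopes. The product contains the unit ball, and

$$R_j^2\le\frac j{2t}+\frac j{\ell^2}\le\frac j{2t}\left(1+\frac2\ell\right).$$

Since $2t/j\ge(1-\gamma)\varphi_j$, the radius bound follows.

In both cases the number of facets is at most $27C_1\ell^6j\exp(t)=27C_1\ell^6n(j/n)^\gamma\le\ell^7n^{1-\gamma^2}$. ∎

**LEMMA 4.2.** *Let $k+3\le m\le n^{1-\gamma}$. There are a polytope $K\subset\mathbb R^m$, an orthonormal basis $b_1,\dots,b_m$, and numbers $1<h_k=h_{k+1}\le\dots\le h_m$ with the following properties. Write $E_j=\operatorname{span}(b_1,\dots,b_j)$ and $v_j=h_jb_j$.*

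*(a) $K$ has at most $n^{1-\gamma^2/2}$ facets. It contains $(1+\gamma)B$ and $v_k,\dots,v_m$.*

*(b) For $j\ge k+1$, the radius of $K\cap E_j$ is $h_j$. The points attaining it lie in $\{v_j,-v_j\}$ if $j>k+1$, and are $v_k$ and $v_{k+1}$ if $j=k+1$.*

*(c) For $j>k+1$ we have $h_j^{-2}\ge(1-10\gamma)\varphi_j$.*

*Proof.* Let $J$ consist of those numbers $\min(m,\lfloor(1+\gamma)^s\rfloor)$, $s=0,1,\dots$, that exceed $k+1$. Then $m\in J$ and $|J|=O(\ell/\gamma)$. For each $j$ with $k+1<j\le m$ there is $j'\in J$ with $j\le j'\le(1+\gamma)j$.

Start with $K'=E_m=\mathbb R^m$. For $j=m,\dots,k+2$ perform two steps.

1. If $j\in J$, place a copy of $(1+\gamma)Q_j$ in $E_j$. Intersect $K'$ with the cylinder $(1+\gamma)Q_j+E_j^\perp$.
2. Choose a farthest point $g_jb_j$ of $K'\cap E_j$, with $g_j>0$ and $\|b_j\|=1$. Put $E_{j-1}=E_j\cap b_j^\perp$.

At this stage $K'$ contains $(1+\gamma)B$. Choose an orthonormal basis $b_1,\dots,b_{k+1}$ of $E_{k+1}$. In these coordinates, fix a polytope that contains the unit ball of $E_{k+1}$ and has radius less than $1+\gamma$. Let $D$ be its convex hull with $(1+\gamma)b_k$ and $(1+\gamma)b_{k+1}$. The number of facets of $D$ depends only on $k$ and $\gamma$. Intersect $K'$ with $D+E_{k+1}^\perp$, and put $g_k=g_{k+1}=1+\gamma$. Now $K'\supset B$ and $K'\cap E_{k+1}=D$.

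A cylinder introduced in dimension $j$ contains $E_j^\perp$, and so contains every farthest point chosen earlier. Thus $g_jb_j$ is still a farthest point of $K'\cap E_j$ at the end.

To remove unwanted ties, choose

$$1+\gamma=\mu_1=\dots=\mu_{k+1}<\mu_{k+2}<\dots<\mu_m=(1+\gamma)^2.$$

Let $K$ be the image of $K'$ under the linear map $b_j\mapsto\mu_jb_j$, and put $h_j=\mu_jg_j$. This map stretches vectors of $E_j$ by at most $\mu_j$. For $j>k+1$, equality holds only on the line through $b_j$. This proves (b), and (a) follows by counting facets.

For (c), note that $h_j\le(1+\gamma)^3R_{j'}$. Since $\ln(n/j)\ge\gamma\ell$, we have $\ln(n/j')\ge(1-1/\ell)\ln(n/j)$. So (1) gives $\varphi_{j'}\ge(1-2\gamma)\varphi_j$. Hence $h_j^{-2}\ge(1+\gamma)^{-6}(1-2\gamma)^2\varphi_j\ge(1-10\gamma)\varphi_j$. ∎

### 4.2 From polytopes to samples.

In the examples of Sections 4–6 we take $\delta=\varepsilon/(1+\varepsilon)$. They therefore also serve for every smaller admissible $\delta$. We complete samples by the standard greedy procedure.

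**LEMMA 4.3.** *Start with a finite $\delta$-sparse subset of $M$. Repeatedly insert a point $x\in M$ whose distance from the current set exceeds $\varepsilon f(x)$. This process ends with an $(\varepsilon,\delta)$-sample.*

*Proof.* If $x$ is inserted and $q$ is already present, then $f(q)\le f(x)+\|x-q\|<(1+1/\varepsilon)\|x-q\|$. So sparsity is preserved. The process ends because $M$ is compact and $f$ has a positive minimum. ∎

Take $K$ from Lemma 4.2 and put

$$\sigma^2=\sum_{k+1<j<m}h_j^{-2},\qquad\theta_0=\arcsin\min\{1,\varepsilon\sigma\}.$$

**LEMMA 4.4.** *Suppose $\sigma^2\ge k+2$ and $2\varepsilon\le\gamma$. There is an $(\varepsilon,\delta)$-sample of a disjoint union of round $k$-spheres in $\mathbb R^m$ that has at most $C(k,\gamma)\,\varepsilon^{-k}n^{1-\gamma^2/2}$ points and contains $p=0$, with $f(p)=1$. Every flag at $p$ has $\theta\ge\theta_0$, and $H_j=h_j$ for $j>k$. If $\theta_0=\pi/2$, then also $H_k=h_k$ and $L_{k-1}=E_{k-1}$.*

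*Proof.* **The main sphere.** Define the unit vector

$$\tau=\cos\theta_0\,b_k+\frac{\sin\theta_0}{\sigma}\sum_{k+1<j<m}\frac{b_j}{h_j}.$$

It satisfies $0\le\langle v_j,\tau\rangle\le\varepsilon$ for all $j>k$. Put

$$T=E_{k-1}+\mathbb R\tau,\qquad z=-b_m,\qquad U=T+\mathbb Rz.$$

Let $M_0$ be the unit sphere of $U$ centered at $z$. It lies in $2B$, passes through $p$, and has tangent space $T$ there.

**The walls.** Write each facet inequality of $K$ as $\langle x,w\rangle\le1$, so that $\|w\|\le1/(1+\gamma)$. Let $\iota(y)=2y/\|y\|^2$. This inversion is an involution. A point $x$ is at least as close to $p$ as to $q$ exactly when $\langle x,\iota(q)\rangle\le1$.

Fix $w$, and call an index $j\in\{k,\dots,m\}$ tight if $\langle v_j,w\rangle=1$. The sum of $h_j^{-2}$ over the tight indices is at most $\|w\|^2<1$. Since $\sigma^2\ge k+2$ and every $h_j>1$, at least $k+1$ indices are not tight. Let $F$ be the span of $k+1$ of the corresponding vectors $b_j$.

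Take a small round $k$-sphere through $w$ in the flat $w+F$. If it is small enough, all its points $y$ satisfy $\langle v_j,y\rangle\le1$ for $k\le j\le m$. Its image under $\iota$ is a round $k$-sphere through $\iota(w)$, which we call a *wall*. By construction,

$$\|v_j-q\|\ge\|v_j\|\quad\text{for every wall point }q\text{ and every }k\le j\le m.\tag{3}$$

The points $\iota(w)$ are distinct and have norm at least $2+2\gamma$. Choose the walls so small that they lie outside $(2+\gamma)B$, and that each is farther than its own diameter from $M_0$ and from the other walls. Let $M$ be the union of $M_0$ and the walls.

**Feature size.** The medial axis of a single round sphere is the flat through its center orthogonal to its affine hull. Together with the separation just imposed, this shows that $f$ on a wall equals half its diameter. It also shows that $\gamma/2\le f\le1$ on $M_0$.

If $x\in M_0\cap\gamma B$, every point at distance less than one from $x$ is at distance more than one from the walls. Hence $f(x)=1$.

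**The sample.** Put $\alpha=2\arcsin(\varepsilon/2)$ and $y=(1-\cos\alpha)z+\sin\alpha\,\tau$. Then $y\in M_0$ and $\|y\|=\varepsilon$. Let $\Gamma=\{x\in M_0:\|x-y\|<\varepsilon\}$. We have $f=1$ on the closure of this cap.

Take a maximal $\varepsilon$-separated subset of the rim of $\Gamma$ that contains $p$, and add all the points $\iota(w)$. This set is $\delta$-sparse. Complete it to a sample $P$ by Lemma 4.3. A packing bound on each sphere gives the stated bound on $|P|$.

No point of $\Gamma$ is inserted. Indeed, any $x\in\Gamma$ lies on a shortest arc from $y$ to a rim point $x'$. Some chosen rim point $q$ is within $\varepsilon$ of both $y$ and $x'$. The points of $M_0$ within $\varepsilon$ of $q$ form a geodesically convex cap, so $\|x-q\|\le\varepsilon$.

**The cell.** For $q\in M_0$ we have $\|q\|^2=2\langle q,z\rangle$. So the Voronoi cell of $p$ with respect to $P\cap M_0$ is

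$$W=\{x:\langle x-z,q\rangle\le0\text{ for all }q\in P\cap M_0\}.$$

This is a convex cone with apex $z$, invariant under translation by $U^\perp$. It contains $p$. It also contains $y$, since $\Gamma$ has no sample point. Hence it contains the ray $\{-sz:s\ge0\}$ and the point $z+(y-z)/\cos\alpha=\tan\alpha\,\tau$. As $\tan\alpha\ge\varepsilon$, it contains the segment from $0$ to $\varepsilon\tau$.

The point $v_m$ lies on that ray. For $k<j<m$, the projection of $v_j$ onto $U$ lies on that segment. With (3), this shows that $v_j\in V$ for all $j>k$. If $\theta_0=\pi/2$, then $v_k\in U^\perp$, so $v_k\in V$ as well. Finally, $V\subset K$ because all the points $\iota(w)$ belong to $P$.

**The flag.** Lemma 4.2(b) now forces $L_j=E_j$ and $H_j=h_j$ for $j\ge k+1$. It also forces $e_{k+1}\in\{b_k,b_{k+1}\}$.

If $e_{k+1}=b_{k+1}$, then $L_k$ contains $b_k$, whose angle with $T$ is $\theta_0$. Otherwise $L_k$ contains $b_{k+1}$, which is orthogonal to $T$. In both cases $\theta\ge\theta_0$.

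If $\theta_0=\pi/2$, the poles in dimensions $k+1$ and $k$ are $v_k$ and $v_{k+1}$ in some order. This gives the last claim. ∎

Choosing the parameters in these lemmas yields a match for Theorem 3.1.

**THEOREM 4.1.** *For each $k\ge1$ and $0<\eta<1$ there is $A$ with the following property. Suppose $\varepsilon\le1/A$, $n\ge\varepsilon^{-A}$ and $\Phi=\Phi(d-k,n)\ge A$. Then some disjoint union of round $k$-spheres in $\mathbb R^d$ has an $(\varepsilon,\frac\varepsilon{1+\varepsilon})$-sample of at most $n$ points, with a point $p$ at which every flag satisfies*

$$\sin\theta\ge\min\{1,(1-\eta)\varepsilon\Phi\}.$$

*If $(1-\eta)\varepsilon\Phi\ge1$, then moreover $H_k=H_{k+1}\ge f(p)$.*

*Proof.* Take $\gamma=\eta/20$ and $m=\min(d,\lfloor n^{1-\gamma}\rfloor)$. Then $\Phi(m,n)^2\ge(1-\gamma)\Phi^2$. This is clear if $m=d$, and follows from Lemma 2.1 otherwise. For large $A$ we get $m\ge k+3$, and Lemma 4.2(c) gives

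$$\sigma^2\ge(1-10\gamma)\left((1-\gamma)\Phi^2-k-2\right)\ge(1-\eta)^2\Phi^2\ge k+2 .$$

Apply Lemma 4.4. Since $\varepsilon^{-k}\le n^{k/A}$, the sample has at most $n$ points when $A$ is large.

If $d>m$, regard $\mathbb R^m$ as a subspace of $\mathbb R^d$. The feature size is unchanged, and the cell becomes the product of the old bounded cell with $\mathbb R^{d-m}$. The first $d-m$ steps of any flag remove exactly the second factor. ∎

*Remark.* If $\varepsilon\Phi\ge1/2$, then $\ln n\ge1/(2\varepsilon)$ by Lemma 2.1. In this range the hypotheses of the theorem hold as soon as $\varepsilon$ is small in terms of $k$ and $\eta$.

## 5 Dimension detection.

Theorems 3.1 and 4.1 locate the point at which DIMENSION stops working.

**THEOREM 5.1.** *Let $0<\eta<1$ and $\Phi=\Phi(d-k,n)$.*

1. *Suppose $\varepsilon\Phi\le1-\eta$ and $\varepsilon$ is small in terms of $\eta$ alone. Then DIMENSION with $\rho=\sqrt\varepsilon$ is correct at every point of dimension $k$ in every $(\varepsilon,\delta)$-sample of at most $n$ points in $\mathbb R^d$.*
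2. *Suppose $\varepsilon\Phi\ge1+\eta$ and $\varepsilon$ is small in terms of $k$ and $\eta$. Then some union of $k$-spheres in $\mathbb R^d$ has an $(\varepsilon,\frac\varepsilon{1+\varepsilon})$-sample of at most $n$ points, with a point at which DIMENSION is wrong for every $\rho$.*

*Proof.* For the first part, apply Theorem 3.1 with $\eta/2$. It gives $\sin\theta\le1-\eta/4$, so $\cos\theta\ge\sqrt\eta/2$. For $x\in V\cap L_k$, inequality (2) gives $\|x\|\cos\theta\le\varepsilon'(1+\|x\|)$. Hence $H_k=O(\varepsilon/\sqrt\eta)$.

Sparsity gives $H_1\ge\delta/2\ge\varepsilon/4$. For $i>k$ the space $L_i$ contains a unit normal vector, so $H_i\ge1$. Thus, for small $\varepsilon$,

$$H_1/H_k=\Omega(\sqrt\eta)\ge\sqrt\varepsilon,\qquad H_1/H_i=O(\varepsilon/\sqrt\eta)<\sqrt\varepsilon\quad(i>k).$$

For the second part, Theorem 4.1 with $\eta/2$ gives $H_k=H_{k+1}$. So $k$ cannot be the largest index $i$ with $H_1/H_i\ge\rho$. ∎

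By Lemma 2.1, $\Phi(c,n)\le\min\{\sqrt c,\ln n\}$. The first bound is approached as $n\to\infty$ with $c$ fixed. The second is asymptotically attained at $c=n$. This gives the two extreme cases.

**COROLLARY 5.1.** *Fix $k$, take $\delta=\varepsilon/2$ and $\rho=\sqrt\varepsilon$, and let $\varepsilon\to0$. Consider all $(\varepsilon,\delta)$-samples, in all ambient dimensions, on which DIMENSION errs at a point of dimension $k$. Their least codimension is $(1+o(1))\varepsilon^{-2}$, and their least size is $\exp((1+o(1))/\varepsilon)$.*

One might hope to replace the ratio test by a better rule. Above the threshold this is impossible.

**THEOREM 5.2.** *Let $0<\eta<1$. Suppose $\varepsilon\,\Phi(d-2,n)\ge1+\eta$ and $\varepsilon$ is small in terms of $\eta$. There are two $(\varepsilon,\frac\varepsilon{1+\varepsilon})$-samples in $\mathbb R^d$, each of at most $n$ points, one from a union of 2-spheres and one from a union of circles. They share a point at which their height sequences $(H_1,\dots,H_d)$ are identical.*

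*Proof.* Take the example of Theorem 4.1 with $k=2$ and $\theta_0=\pi/2$. It has $H_j=h_j$ for $2\le j\le m$ and $L_1=\mathbb Rb_1\subset T$. By Lemma 3.1, $t=H_1$ is at most $\varepsilon'$. Put $\beta=\arctan t$.

One of the points $\pm tb_1$ lies on the boundary of $V$. The walls are too far away to determine this point, so it lies on the boundary of $W$. Its radial projection from $z$ onto $M_0$ has arc distance $\beta$ from $p$. This projection has both $p$ and some other $q\in P\cap M_0$ as nearest sample points. Density and sparsity give

$$2\sin(\beta/2)\le\varepsilon,\qquad\delta\le\|p-q\|\le2\sin\beta.\tag{4}$$

Now replace $M_0$ by the circle $M_0\cap\operatorname{span}(b_1,z)$. Replace each wall by one of its great circles through $\iota(w)$. The feature size estimates in Lemma 4.4 remain valid.

Start with $p$, the two points at arc distance $2\beta$ from $p$, and all the points $\iota(w)$. By (4), this set is $\delta$-sparse and already satisfies the density condition on the two arcs adjacent to $p$. Complete it by Lemma 4.3. The same packing bound gives at most $n$ points.

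Within $\mathbb R^m$, the new cell lies in $K$. It contains $v_2,\dots,v_m$, because (3) still holds, $v_m=-h_mz$, and the other $v_j$ are orthogonal to the plane of the main circle. So its heights are again $h_j$ for $2\le j\le m$, and $L_1=\mathbb Rb_1$. The cell meets this line in the segment from $-tb_1$ to $tb_1$, so $H_1=t$. In both samples the heights with $j>m$ are infinite. ∎

## 6 Shape approximation.

The cocone of $p$ consists of the points of $V$ whose angle with $L_k$ is less than $\pi/8$. COCONESHAPE outputs the Delaunay faces dual to the $(d-k)$-dimensional faces of $V$ that meet the cocone. The approximation guarantee of [10] rests on these Delaunay faces having size $O(\varepsilon)f(p)$. For curves, that property is lost while DIMENSION is still correct.

**THEOREM 6.1.** *Let $0<\eta<1$, let $\varepsilon$ be small in terms of $\eta$, and give COCONESHAPE the true dimension $k$. Put $\Phi=\Phi(d-k,n)$.*

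1. *Suppose $\varepsilon\Phi\le\cos(\pi/8)-\eta$. In every $\varepsilon$-sample of at most $n$ points, each face selected at a point $p$ of dimension $k$ has a circumscribing ball of radius $O(\varepsilon/\eta)f(p)$.*
2. *Suppose $k=1$ and $\varepsilon\Phi\ge\cos(\pi/8)+\eta$. Some union of circles $M\subset\mathbb R^d$ with $f\le1$ has an $(\varepsilon,\frac\varepsilon{1+\varepsilon})$-sample of at most $n$ points for which the output contains a point at distance at least $1/18$ from $M$.*

*Proof.* For the first part, Theorem 3.1 with $\eta/2$ gives $\sin\theta\le\sin(3\pi/8)-\eta/4$. So $\theta\le3\pi/8-\eta/4$. Every point $x$ of the cocone then makes an angle at most $\pi/2-\eta/4$ with $T$. By (2), $\|x\|=O(\varepsilon/\eta)$. If $x$ lies on a Voronoi face, the ball of radius $\|x\|$ centered at $x$ circumscribes the dual face.

For the second part, take the example of Theorem 4.1 with $\eta/2$. It has $\theta>3\pi/8$. The line $L_1$ is spanned by $b_1$ or $b_2$, so it is orthogonal to $z$. Hence some unit vector $\nu\in\mathbb R^m\cap U^\perp$ makes the angle $\pi/2-\theta<\pi/8$ with $L_1$.

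For every $q\in P\cap M_0$ other than $p$ we have $\langle s\nu-z,q\rangle=-\|q\|^2/2<0$. So the ray through $\nu$ stays in the interior of $W$. Since $K$ is bounded, the ray leaves $V$ through a facet determined by a wall point $q$. The edge $pq$ is therefore in the output, and $\|q\|>2$.

Consider the points $x_s=sq/\|q\|$ of this edge for $s=1/2$ and $s=1$. Both are at distance more than one from the walls. The function $G(s)=\|x_s-z\|^2-1$ satisfies $G(1)-2G(1/2)=1/2$. So $|G(s)|\ge1/6$ for one of the two values of $s$. The distance from that point to $M_0$ is at least

$$\big|\|x_s-z\|-1\big|=\frac{|G(s)|}{\|x_s-z\|+1}\ge\frac1{18}.\qquad∎$$

## 7 Random examples.

The preceding examples are designed around one point and use components of very different sizes. Neither feature is needed if we allow an extra logarithmic factor in the dimension and place no bound on $n$.

The construction below exploits the fact that a typical Poisson–Voronoi cell in high dimension has comparable inradius and outradius; see Irlbeck, Kabluchko and Müller [14]. We prove the estimates we need directly. In this section, ties between poles are broken lexicographically.

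**THEOREM 7.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/50$ and $d\ge C\varepsilon^{-2}\ln(1/\varepsilon)$. Then some finite union of congruent circles in $\mathbb R^d$ has constant local feature size and an evenly spaced sample such that:*

1. *it is an $(\varepsilon,\delta)$-sample for every $\delta\in[\varepsilon/2,\varepsilon)$;*
2. *for every $\rho\le1/5$, DIMENSION returns $d$ on at least a fraction $1-\varepsilon$ of its points.*

*Proof.* Put $a=0.22$, $s_0=\lceil4\pi/(\varepsilon a)\rceil$ and $\alpha=\pi/s_0$. Then $\varepsilon a/5\le\alpha\le\varepsilon a/4$.

A *ring* is the product of a circle of radius 4 with $\{0,2a\}$. We sample it by the product of the vertices of an inscribed regular $s_0$-gon with $\{0,2a\}$. This gives $s=2s_0$ points. Every point of the ring is within $\varepsilon a$ of one of them, and they are at least $\varepsilon a$ apart.

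Let $\Lambda$ be a large integer. Place $\Lambda^d$ rings independently, with centers uniform in $\Lambda B$ and with uniformly random rotations. A given sample point falls in a given ball of radius $r$ with probability at most $(r/\Lambda)^d$. Equality holds if the ball lies in $(\Lambda-5)B$.

Two rings *clash* if they have sample points within distance $0.45$ of each other. Delete every ring involved in a clash. Distinct remaining rings are more than $0.45-2\varepsilon a>2a$ apart, and the two circles of one ring are exactly $2a$ apart. So $f\equiv a$ on the remaining union, and the first claim holds.

For the second claim, fix a sample point $p$ of the first ring. Let $p'$ be the corresponding point on the other circle of that ring. For large $\Lambda$ we have $\|p\|\le\Lambda-10$ with probability at least $1-\varepsilon/2$. Condition on such a position of $p$. The rotation of the first ring is still uniform.

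Let $K$ be the Voronoi cell of $p$ with respect to $p'$ and all sample points of the other rings, deleted or not. Given these points, the unit tangent $\tau$ at $p$ is uniform on the unit sphere of $(p'-p)^\perp$. We consider three events.

*(i) Every point at distance $1.1$ from $p$ is at distance less than $1.1$ from a sample point of another ring.*

The sphere in question has a $0.05$-net of at most $45^d$ points. It suffices that the open ball of radius $1.05$ around each net point contains such a sample point. So (i) fails with probability at most $45^d\exp(-1.05^d/2)$. When (i) holds, $K\subset p+1.1B$, and sample points farther than $2.2$ from $p$ do not affect $K$.

*(ii) Neither the first ring nor any ring with a sample point within $2.2$ of $p$ is deleted.*

By a union bound, this fails with probability at most

$$s^2(0.45)^d+s(2.2)^d\cdot s^2(0.45)^d\le2s^3(0.99)^d.$$

When (ii) holds, $K\supset p+aB$.

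*(iii) Every pole $v$ of $K$ satisfies $|\langle v-p,\tau\rangle|\le2\alpha$.*

A coordinate of a uniform unit vector in $\mathbb R^{d-1}$ exceeds $t$ in absolute value with probability at most $2\exp(-(d-1)t^2/2)$. There are $d$ poles, and they are determined by the points on which we conditioned. So the probability that (i) holds and (iii) fails is at most $2d\exp(-(d-1)\alpha^2)$.

For large $C$, the three failure bounds sum to at most $\varepsilon/2$. Suppose all three events occur. Then the cell of $p$ in the remaining sample is $V=K\cap W$, where $W$ is its cell with respect to its own circle. Indeed, each constraint from the parallel circle follows by adding the constraint from $p'$ to one from the circle of $p$.

With $u$ the outward radial unit vector at $p$,

$$W=\{x:|\langle x-p,\tau\rangle|\le(4+\langle x-p,u\rangle)\tan\alpha\}.$$

By (i) and (iii), $W$ contains every pole of $K$. By induction on the slices, $V$ and $K$ have the same poles. All heights of $V$ therefore lie in $[0.22,1.1]$. Thus $H_1/H_d\ge1/5$, and DIMENSION returns $d$.

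Each of the original sample points thus survives and receives dimension $d$ with probability at least $1-\varepsilon$. By linearity of expectation, some outcome has the required property. ∎
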